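# Accelerated Gossip under Arbitrary Schedules: An Exact Stability Criterion and a Sharp Speed Limit

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine which shift-register gossip algorithms, with the same constant coefficients at all nodes, stay bounded on every network whatever the order of the gossips. They are exactly those for which one scalar transfer function has modulus at most 1 on the unit disc. Any other choice diverges when a node polls sufficiently many neighbors in turn. The two-register algorithm with parameter $1\le\omega<2$ computes the average on every network, under every connected schedule, if and only if $\omega\le4-2\sqrt2$. On a network of maximum degree $\Delta$, instability sets in at a distance of order $\Delta^{-2}$ above this value. We also find how much acceleration is compatible with stability on all networks, measuring speed by the accumulated expected disagreement under random gossip. The best factor with two registers is $\sqrt2$. The supremum over any number of registers is $4/(2+W(1/2))\approx1.7009$, where $W$ is Lambert's function.

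## I. INTRODUCTION

In the original gossip algorithm, two neighboring sensors replace their values by the mean of the two [1]. The algorithm is slow, but it asks almost nothing of the scheduler. It computes the network average whenever the links that are used infinitely often form a connected spanning subgraph. It can therefore be run with random activations, with polling, or with deterministic protocols such as those in [2]. This paper asks how much acceleration can be obtained from memory without losing that property.

Cao, Spielman and Yeh [3] proposed to give each node a shift-register that advances only when the node gossips, and observed large speedups in simulations. Liu, Anderson, Cao and Morse [4] analyzed this algorithm for symmetric random activations. For two registers they found the coefficient $\omega$ that is optimal in expectation and treated the second moment for $\omega$ near 1. For $m$ registers of which only the first and last enter the update, they derived the necessary condition $\omega\le1+1/(m-1)$. The journal version [5] gives a sufficient condition for mean-square convergence, again under symmetry. The methods in [6] and [7] achieve accelerated rates, but rely on random activations and on a common counter or clock. In [8] and [9] it is shown that square-root acceleration is impossible on worst-case time-varying networks. Those bounds concern orders of magnitude, and do not identify the stable algorithms or the constant factor that can be gained. To our knowledge, the algorithm of [3] has not been analyzed under arbitrary schedules.

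Our sufficient condition uses the classical ideas of storage functions [10] and lossless exchange of wave variables [11]. The closest calculation is that of Ugrinovskii, Petersen and Shames [12], who apply the circle criterion to the synchronous heavy ball method. Our two-register inequality is a limiting case of their sufficient condition. Small-gain conditions are also known to be necessary against general time-varying perturbations [13]. Here, however, each node runs on its own time, and the adversary can do no more than reorder the gossips.

The main contribution of this paper is to show that reordering already makes the small-gain condition necessary, and to solve the resulting design problem. Section II defines the model and the speedup factor. In Section III we first prove the stability criterion. We then obtain exact thresholds for the first-and-last-register family of [3], [4], for which the admissible range of $\omega-1$ has length asymptotic to $1/m^2$. Next we establish the sharp speed limit. Finally, we show that for two registers the maximum degree of a network determines its extra stability margin up to absolute constants.

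## II. GOSSIP ALGORITHM

A *network* is a connected simple graph $\mathbb G$ with $n\ge2$ nodes and maximum degree $\Delta$. Node $i$ has registers $x_{i1},\dots,x_{im}$, all initialized to its value $x_i(0)$. A *rule* is a real vector $(\omega_1,\dots,\omega_m)$ with sum 1. We assume $\omega_1\ne0$, since otherwise nothing is communicated, and we discard unused final registers so that $\omega_m\neq0$. Put $g=\omega_1/2$. When $i$ gossips with $j$, it receives $y=x_{j1}$ and sets

$$x_{i1}^+=g(x_{i1}+y)+\sum_{r=2}^m\omega_rx_{ir},\qquad x_{ir}^+=x_{i(r-1)}\quad(2\le r\le m).\tag{1}$$

Node $j$ does the same, and the other nodes are idle. The case $m=1$ is the original algorithm. We write $X(t)$ for the vector of all registers, $x(t)$ for the vector of first registers, $B_{ij}$ for the matrix of one gossip, and $x_{\rm ave}$ for the average of the $x_i(0)$.

A *schedule* is an infinite sequence of edges. It is *connected* if the edges that occur infinitely often form a connected spanning subgraph. On a given network, we call a rule

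- *stable* if, for each $x(0)$, the set of states reachable by finitely many gossips is bounded;
- *convergent* if $X(t)\to x_{\rm ave}\mathbf 1$ for each $x(0)$ and each connected schedule;
- *exponentially unstable* if $\limsup\|x(t)\|^{1/t}>1$ for some $x(0)$ and some eventually periodic schedule whose period contains every edge.

Every register holds a present or past value of a first register, so $x$ may be replaced by $X$ in the last definition.

Let $u_i(k)$ be the first register of node $i$ after its own $k$th gossip, with $u_i(k)=x_i(0)$ for $k\le0$. Let $y_i(k)$ be the value it receives in exchange for $u_i(k)$. Define

$$d(z)=\sum_{r=0}^md_rz^r=1-gz-\sum_{r=2}^m\omega_rz^r,\qquad H(z)=\frac{gz}{d(z)}.$$

Then $d(1)=g$, and (1) reads

$$\sum_{r=0}^md_r\,u_i(k+1-r)=g\,y_i(k),\qquad k\ge0.\tag{2}$$

Thus each node is a time-invariant filter with transfer function $H$, provided time is counted in its own gossips.

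Let $c_r=\sum_{s\ge r}\omega_s$, $q_i=\sum_rc_rx_{ir}$, and $C=\sum_rc_r=\sum_rr\omega_r=g-d'(1)$. From (1),

$$q_i^+=q_i+g(y-x_{i1}).\tag{3}$$

Hence a gossip preserves $q_i+q_j$. For two registers this is the invariant found in [3]. When $C\ne0$, we define the *speedup factor*

$$\sigma=\frac{\omega_1}{\sum_rr\omega_r}=\frac{2}{1-d'(1)/g}.\tag{4}$$

To explain the name, consider the *probabilistic model* of [4]. At each time, independently of the past, a uniformly chosen node $i$ selects a neighbor $j$ with probability $p_{ij}$. We assume that every edge has positive probability, but not that $P=[p_{ij}]$ is symmetric.

**Lemma 1:** Suppose that $C\neq0$ and $E[X(t)]\to x_{\rm ave}\mathbf 1$ in the probabilistic model. Then for all nodes $i,j$, the accumulated expected disagreement $\sum_{t\ge0}E[x_i(t)-x_j(t)]$ is exactly $1/\sigma$ times its value for the original algorithm with the same $P$ and $x(0)$.

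*Proof:* Let $e_1,\dots,e_n$ be the unit vectors, and let $\mathcal L$ be the mean of $(e_k-e_l)(e_k-e_l)'$ over the active edge $(k,l)$. By (3), $E[q(t+1)]=E[q(t)]-g\mathcal LE[x(t)]$. Therefore
$$g\mathcal L\sum_{t<T}E[x(t)]\to C\,(x(0)-x_{\rm ave}\mathbf 1).$$
Since $\mathcal L$ is the Laplacian of a connected weighted graph, its range contains $e_i-e_j$. The required sum is thus $(2/\sigma)(e_i-e_j)'\mathcal L^\dagger x(0)$. The original algorithm has $\sigma=1$. ∎

The same factor governs the slow modes. For symmetric $P$, equation (12) of [4] associates with an eigenvalue $\mu$ of $P$ the eigenvalues $1+\frac2n(z^{-1}-1)$ of the expectation matrix, where $d(z)=g\mu z$. As $\mu\to1$, the branch through 1 equals $1-\sigma(1-\mu)/n$ to first order.

## III. ANALYSIS

### A. Stability on All Networks

The criterion to be established is

$$|d(z)|\ge|g|\quad\text{for all }|z|\le1.\tag{5}$$

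By Schwarz's lemma, this is equivalent to $|H|\le1$ on the unit disc. Under (5), $d$ has no zero in the closed disc. Since $d(0)=1$, it follows that $d\ge g=d(1)>0$ on $[0,1]$. Hence $d'(1)\le0$ and $C\ge g>0$.

**Lemma 2:** Assume (5). There are a positive definite quadratic form $V$ on $\mathbb R^m$ and a real polynomial $b(z)=\sum_{r=0}^mb_rz^r$ with the following properties. The polynomial $b$ has no zero in the open unit disc, and $|b|^2=|d|^2-g^2$ on the unit circle. If a node with registers $s_1,\dots,s_m$ receives $y$ and computes the new value $s_0$, then

$$V(s_0,\dots,s_{m-1})-V(s_1,\dots,s_m)=g^2(y^2-s_1^2)-\Big(\sum_{r=0}^mb_rs_r\Big)^2.\tag{6}$$

*Proof:* The even trigonometric polynomial $|d|^2-g^2$ is nonnegative, and it is nonzero because $d_0d_m\ne0$. The Fejér–Riesz theorem provides $b$. Let $M$ be the symmetric matrix of the form
$$\Big(\sum d_rs_r\Big)^2-g^2s_1^2-\Big(\sum b_rs_r\Big)^2.$$
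Since $\sum_{k,l}M_{kl}z^{k-l}=0$ on the circle, each diagonal of $M$ sums to zero. Put $V_{kl}=\sum_{h=0}^{\min(k,l)}M_{k-h,l-h}$. Then $V_{kl}=0$ when $\max(k,l)=m$, and $M_{kl}=V_{kl}-V_{k-1,l-1}$, where entries with a negative index are zero. As $\sum d_rs_r=gy$, this proves (6).

Now start a node from arbitrary register contents $\xi$ and feed it $y=0$ forever. Its registers tend to zero, because $d$ has no zero in the closed disc. Summing (6) gives $V(\xi)\ge g^2\sum_{k\ge0}u(k)^2$. If the right side vanishes, then solving (2) backward, with $d_m\ne0$, gives $\xi=0$. ∎

The next lemma adapts the limit-point argument for paracontractions [14].

**Lemma 3:** Suppose that $C\ne0$ and that all finite products of the $B_{ij}$ on $\mathbb G$ have norm at most $K$, where $K\ge1$. If, along a connected schedule, $u_i(k)-u_i(k-1)\to0$ for every $i$, then $X(t)\to x_{\rm ave}\mathbf 1$.

*Proof:* Let $X^*$ be a limit point of $X(t)$. Every node gossips infinitely often, so in $X^*$ all registers of node $i$ hold one number $\alpha_i$. The increments of each $q_i$ tend to zero. By (3), so does the difference between the two values exchanged at time $t$.

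Choose $\delta>0$ smaller than every nonzero $|\alpha_i-\alpha_j|$, and let $0<\epsilon\le\delta/(4K)$. Choose $t_0$ such that $\|X(t_0)-X^*\|\le\epsilon$ and such that, from $t_0$ on, exchanged values differ by less than $\delta/2$.

We claim that every gossip from $t_0$ on joins nodes with equal $\alpha$. If this holds for the gossips before time $t$, then they all fix $X^*$, so $\|X(t)-X^*\|\le K\epsilon\le\delta/4$. The pair active at time $t$ then has $|\alpha_i-\alpha_j|<\delta$, which proves the claim by induction.

Since $\epsilon$ is arbitrary, $X(t)\to X^*$. The schedule is connected, so all $\alpha_i$ are equal. Conservation of $\sum_iq_i$ and $C\ne0$ show that they equal $x_{\rm ave}$. ∎

Instability will come from a single node that polls its neighbors in turn.

**Lemma 4:** Let $m\ge2$, $N\ge1$, and $D_N(z)=d(z)d(z^N)-g^2z^{N+1}$. Suppose that $D_N(z_0)=0$ and $d(z_0)\ne gz_0$ for some $|z_0|<1$. Then the rule is exponentially unstable on every network with $\Delta\ge N$.

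*Proof:* Let one node, the hub, gossip cyclically with $N$ of its neighbors. Give the hub the initial value 1 and all other nodes the value 0. Let $U(z)=\sum_{k\ge0}u(k)z^k$ and $Y(z)=\sum_{k\ge0}y(k)z^k$ be the formal series of the values that the hub sends and receives. Applying (2) to $u-1$ and $y-1$ gives
$$d(z)\Big(U-\frac1{1-z}\Big)=gz\Big(Y-\frac1{1-z}\Big).$$
Neighbor $j\in\{0,\dots,N-1\}$ receives the values $u(j+Nk)$ and sends the values $y(j+Nk)$. Applying (2) to each neighbor gives $d(z^N)Y=gz^NU$. Hence
$$(1-z)D_N(z)U(z)=(d(z)-gz)\,d(z^N).$$
We have $z_0\ne0$ because $D_N(0)=1$, and so $d(z_0^N)\ne0$. Thus the right side is nonzero at $z_0$, and the radius of convergence of $U$ is less than 1. The hub's value therefore grows exponentially along a subsequence.

It remains to bring in the other edges. Restrict all matrices to the span $\mathcal V$ of the states reachable from this initial state. Each $B_{ij}$ preserves $\mathcal V$, and it is invertible because $m\ge2$ and $\omega_m\ne0$. The matrix $T$ of one polling cycle has an eigenvalue $\lambda$ with $|\lambda|>1$. Let $\Pi$ be the corresponding spectral projection, and let $J$ be a product containing every edge.

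By the Cayley–Hamilton theorem, $I$ is a linear combination of positive powers of $J$. Hence $\operatorname{tr}(\Pi J^l)\ne0$ for some $l\ge1$. In the expansion of $\operatorname{tr}(T^kJ^l)$ over the eigenvalues of $T$, the polynomial in $k$ that multiplies $\lambda^k$ is then nonzero. So this trace is unbounded in $k$, and some $T^kJ^l$ has spectral radius greater than 1. Reachable states span $\mathcal V$, so one of them has a nonzero component in the unstable subspace of $T^kJ^l$. The required schedule reaches that state and then repeats $T^kJ^l$. ∎

**Theorem 1:** A rule is stable on every network if and only if (5) holds. More precisely:

(a) If (5) holds, there is a constant $K$, depending only on the rule, such that $\|X(t)-x_{\rm ave}\mathbf 1\|\le K\|X(0)-x_{\rm ave}\mathbf 1\|$ for all networks, schedules and times.

(b) If (5) holds and is strict at every point $z\ne1$ of the unit circle, the rule is also convergent on every network.

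(c) If (5) fails, the rule is exponentially unstable on every network of sufficiently large maximum degree.

*Proof:* (a) Add (6) for the two gossiping nodes. Each receives what the other sends, so the terms $g^2(y^2-s_1^2)$ cancel. The sum of $V$ over all nodes is therefore nonincreasing, from any register contents. This bounds all products of the $B_{ij}$ by a constant that depends only on $V$. Every $B_{ij}$ fixes $\mathbf 1$, and (a) follows.

(b) Let $z$ act on sequences as the unit delay. The same summation shows that $b(z)u_i$ is square summable. By strictness, $b=(1-z)^\nu b_*$, where $\nu\ge1$ and $b_*$ has no zero in the closed disc. Thus $(1-z)^\nu u_i$ solves a stable recursion whose input tends to zero, and so it tends to zero.

If a bounded sequence $w$ has second differences tending to zero, then so do its first differences. Indeed, for every fixed $N$,
$$w(k+N)-w(k)=N\,(w(k)-w(k-1))+o(1).$$
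Since $u_i$ is bounded, repeated use of this fact gives $(1-z)u_i\to0$. Lemma 3 applies.

(c) The original algorithm satisfies (5), so $m\ge2$. We verify the hypothesis of Lemma 4 for large $N$.

Suppose first that $d$ has a zero $z_*$ in the open disc $\mathbb D$. Since $D_N\to d$ locally uniformly in $\mathbb D$, Hurwitz's theorem gives zeros of $D_N$ tending to $z_*$. These are suitable, because $d(z_*)-gz_*=-gz_*\ne0$.

Otherwise $H$ is analytic in $\mathbb D$, and $\Omega=H(\mathbb D)$ is open, connected and symmetric about the real axis. It contains 0 and, by Schwarz's lemma, a point of modulus greater than 1. It therefore contains some $\alpha$ with $|\alpha|=1$, together with $1/\alpha=\bar\alpha$.

On the Riemann sphere, the connected open set $\Omega^*=\{1/w:w\in\Omega\}$ contains both $\alpha\in\Omega$ and $\infty\notin\Omega$. Hence it meets the boundary of $\Omega$. Every boundary point has the form $H(\zeta)$ with $|\zeta|=1$. After moving $\zeta$ slightly along the circle, we have $H(\zeta)\in\Omega^*\setminus\{0,1,\infty\}$. Thus $H(\zeta)H(w)=1$ for some $0<|w|<1$.

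Choose $N$th roots $\zeta_N$ of $w$ with $\zeta_N\to\zeta$, and choose $\delta>0$ with $|w|e^\delta<1$. For $|s|<\delta$, the point $z=\zeta_Ne^{s/N}$ lies in $\mathbb D$, and
$$H(z)H(z^N)-1\to H(\zeta)H(we^s)-1$$
uniformly in $s$. The limit is nonconstant and vanishes at $s=0$. By Hurwitz's theorem, $D_N$ has a zero $z$ of this form for all large $N$. These zeros tend to $\zeta$, so eventually $H(z)\ne1$, that is, $d(z)\ne gz$. ∎

### B. Exact Thresholds

We now consider the family that contains the algorithms D2, D4 and D8 of [3], [4].

**Theorem 2:** Let $m\ge2$ and $1\le\omega<2$. Let $\omega_1=\omega$ and $\omega_m=1-\omega$, with all other coefficients zero. The rule is stable and convergent on every network if

$$\omega\le1+\frac4{\big(m+\sqrt{m^2+4m-4}\big)^2}.\tag{7}$$

Otherwise it is exponentially unstable on every network of sufficiently large maximum degree. For $m=2$, the threshold is $\omega_c=4-2\sqrt2$.

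*Proof:* The case $\omega=1$ is the original algorithm, to which Theorem 1(a),(b) applies. Let $\beta=\omega-1>0$, so that $d(z)=1-gz+\beta z^m$. At the point of the unit circle with argument $\theta$, put $s_1=|\sin\frac\theta2|$ and $s_2=|\sin\frac{(m-1)\theta}2|$. Then
$$\tfrac12(|d|^2-g^2)=\omega s_1^2+\omega\beta s_2^2-2\beta\sin^2\tfrac{m\theta}2\ \ge\ \omega s_1^2+\omega\beta s_2^2-2\beta(s_1+s_2)^2.$$
The last expression is strictly decreasing in $s_2\ge0$, because $\omega<2$. Since $s_2\le(m-1)s_1$, it is at least $\psi(\beta)s_1^2$, where
$$\psi(\beta)=\omega+\omega\beta(m-1)^2-2\beta m^2=(m-1)^2\beta^2-(m^2+2m-2)\beta+1.$$
When $s_1>0$, the first inequality is strict if $m=2$, and the second is strict if $m\ge3$. Moreover, $(|d|^2-g^2)/(2s_1^2)\to\psi(\beta)$ as $\theta\to0$.

Since $\psi(0)>0>\psi(1)$, we have $\psi(\beta)\ge0$ exactly when $\beta$ is at most the smaller root of $\psi$. This is (7). If (7) fails, then (5) fails near $z=1$. If (7) holds, then $\beta<1/3$ and $g+\beta<1$, so $d$ has no zero in the closed disc. The minimum modulus principle gives (5), with the strictness required in Theorem 1(b). ∎

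For $m=2,4,8$, the thresholds are approximately $1.1716$, $1.0463$ and $1.0129$. The necessary condition of [4] for convergence in expectation allows $2$, $1.3333$ and $1.1429$.

These results also apply to random gossip, symmetric or not.

**Corollary:** In the probabilistic model, a rule that is stable and convergent on $\mathbb G$ satisfies $x(t)\to x_{\rm ave}\mathbf 1$ almost surely and in every moment. For a rule that is exponentially unstable on $\mathbb G$, all sufficiently high moments are unbounded for some $x(0)$. In particular, the rules of Theorem 2 converge in all moments, for all networks, all $P$ and all $x(0)$, if and only if (7) holds.

*Proof:* The random schedule is almost surely connected, so the first statement follows by bounded convergence. For the second, let $\pi_0>0$ be the least edge probability. Some schedule has $\|x(t)\|\ge\rho^t$ infinitely often, with $\rho>1$. Its first $t$ steps have probability at least $\pi_0^t$. At those times, $E\|x(t)\|^\nu\ge(\pi_0\rho^\nu)^t$. ∎

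### C. The Speed Limit

For two registers, $\sigma=\omega/(2-\omega)$, which equals $\sqrt2$ at $\omega_c$. Longer registers can do better, but only by a bounded amount. Let $W(1/2)=0.35173\ldots$ be the real solution of $we^w=1/2$.

**Theorem 3:** Every rule that is stable on all networks satisfies

$$0<\sigma<\sigma^*=\frac4{2+W(1/2)}\approx1.7009.\tag{8}$$

Conversely, there are rules that are stable and convergent on all networks and have $\sigma$ arbitrarily close to $\sigma^*$.

*Proof:* The upper bound is a boundary Schwarz estimate, combined with the constraint $d'(0)=-d(1)$ that (1) imposes. By Theorem 1, (5) holds. Hence $f=\log(d/g)=\sum_kf_kz^k$ is analytic on a neighborhood of the closed disc, with real coefficients and $f(1)=0$. Put $\ell=-\log g$. Then $f_0=\ell$ and $f_1=-e^{-\ell}$.

By (5), the function $\phi(\theta)=\sum_kf_k\cos k\theta$ is nonnegative, and it is not identically zero. Writing $\langle\cdot\rangle$ for the mean over $\theta$, we get
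$$0<\langle\phi\,(1+\cos\theta)\rangle=\ell-\tfrac12e^{-\ell}.$$
Therefore $\ell>W(1/2)$. Since $f(1)=0$, we also have $\phi=-\sum_{k\ge1}f_k(1-\cos k\theta)$. Fejér's identity $\langle(1-\cos k\theta)/(1-\cos\theta)\rangle=k$ now gives
$$-f'(1)=\Big\langle\frac\phi{1-\cos\theta}\Big\rangle\ge\frac{\langle\phi\rangle}2=\frac\ell2.$$
By (4), $\sigma=2/(1-f'(1))$, and (8) follows.

For the converse, fix $0<\rho<1$. Define $\ell\in(0,1)$ by $\ell e^\ell=1/(1+\rho)$, and let
$$G(z)=\exp\Big(\ell\,\frac{1-z}{1+\rho z}\Big).$$
This function is analytic for $|z|<1/\rho$, and
$$G(0)=e^\ell,\qquad G'(0)=-1,\qquad G(1)=1,\qquad G'(1)=-\frac\ell{1+\rho}.$$
On the unit circle,
$$\log|G|=\frac{\ell(1-\rho)|1-z|^2}{2|1+\rho z|^2}\ge\delta|1-z|^2,\qquad\delta=\frac{\ell(1-\rho)}8.$$
In particular, $|G|\ge1$ on the closed disc.

Write $G=G_0+z^2(1-z)^2G_1$, where $G_0$ is the cubic Hermite interpolant at 0 and 1, and $G_1$ is analytic for $|z|<1/\rho$. Replace $G_1$ by a Taylor polynomial that is within $\delta/2$ of it on the closed disc. This produces a real polynomial $Q$ with the same values and derivatives as $G$ at 0 and 1. On the closed disc $|Q-G|\le2\delta<1$, so $Q$ has no zero there. On the circle, $|Q|\ge1+\frac\delta2|1-z|^2$.

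Set $g=e^{-\ell}$ and $d=gQ$. Then $d(0)=1$, $d'(0)=-g$ and $d(1)=g$. Hence $\omega_1=2g$ and $\omega_r=-d_r$ for $r\ge2$ define a rule. It satisfies the hypotheses of Theorem 1(b), and its speedup factor is $2/(1+\ell/(1+\rho))$. This tends to $\sigma^*$ as $\rho\to1$. ∎

One might hope to escape a constant bound by tuning the rule to a known network. The next result excludes this for every network other than a star or a triangle.

**Theorem 4:** Let a rule with $C\ne0$, and with any number of registers, be stable on $\mathbb G$. If $\mathbb G$ contains a path with four vertices, then $\sigma\le4$. If $\mathbb G$ contains a cycle of length four, then $\sigma\le2$.

*Proof:* On the span of all reachable states, the products of the $B_{ij}$ form a bounded semigroup. Its closed convex hull is again a bounded semigroup, and it contains the Cesàro limit $\Pi_{ij}$ of the powers of $B_{ij}$.

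The state $\Pi_{ij}X$ is fixed by $B_{ij}$, agrees with $X$ at all other nodes, and has the same value of $q_i+q_j$. By (1) and (3), all $2m$ registers of $i$ and $j$ are equal in a fixed state. Thus $\Pi_{ij}$ sets them to $(q_i+q_j)/(2C)$.

Label the path $1,2,3,4$ and take $x(0)=[1,1,-1,-1,0,\dots,0]'$. By (3), $X(0)$ is an eigenvector of $\Pi_{12}\Pi_{34}B_{23}$ with eigenvalue $1-\sigma/2$. If $(1,4)$ is an edge, it is also an eigenvector of $\Pi_{12}\Pi_{34}B_{23}B_{14}$ with eigenvalue $1-\sigma$. Both eigenvalues must have modulus at most 1. ∎

### D. Two Registers on a Given Network

In this subsection $m=2$ and $1<\omega<2$. We use the notation
$$\beta=\omega-1,\qquad\gamma=1-\beta,\qquad\kappa=4\beta-\tfrac12\omega^2=\tfrac12(\omega-\omega_c)(4+2\sqrt2-\omega).$$
On the unit circle,

$$|d(z)|^2-g^2=|1-z|^2\big(\beta|1-z|^2-\kappa\big).\tag{9}$$

Just above $\omega_c$, a node therefore amplifies only slowly varying signals. The following inequality shows that no schedule can sustain such signals when degrees are small.

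Consider any finite sequence of gossips, starting from arbitrary register contents. Let $v_i(k)$ be the value of $x_{i1}-x_{i2}$ after the $k$th gossip of node $i$, and let $a_i(k)=v_i(k)-v_i(k-1)$. For $k\le0$, put $v_i(k)=v_i(0)$ and $a_i(k)=0$. With $k$ ranging over the gossips performed, define
$$S=\sum_i\sum_{k\ge1}v_i(k)^2,\qquad R=\sum_i\sum_{k\ge1}a_i(k)^2,\qquad S_0=\sum_iv_i(0)^2.$$

**Lemma 5:** If $\beta\le1/5$, then $S\le200(\Delta+1)^2R+9\Delta S_0$.

*Proof:* Consider a gossip that is the $k$th of node $i$ and the $l$th of node $j$. Its flow $f=g(u_j(l-1)-u_i(k-1))$ satisfies, by (1),

$$f=\gamma v_i(k)+\beta a_i(k)=-\gamma v_j(l)-\beta a_j(l).\tag{10}$$

Let the previous gossip on the same edge be the $(k-s_i)$th of $i$ and the $(l-s_j)$th of $j$. If there is none, put $s_i=s_j=\infty$. Let $L=8\Delta$ and
$$A_i=\sum_{h=0}^{\min(s_i,L)}|a_i(k-h)|,$$
and define $A_j$ in the same way. Telescoping in (10), with $\beta+\gamma=1$, gives

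$$|\gamma v_i(k-h)-f|\le A_i,\qquad|\gamma v_j(l-h)+f|\le A_j,\tag{11}$$

for $0\le h\le\min(s_i,L)$ and $0\le h\le\min(s_j,L)$, respectively.

Suppose first that $s_i,s_j\le L$. Let $f^-$ be the flow of the previous gossip on the edge, with the same orientation. Then $|f-f^-|\le A_i$ by (10). By the definition of the flow,
$$\frac{f-f^-}g=\sum_{h=1}^{s_j}v_j(l-h)-\sum_{h=1}^{s_i}v_i(k-h).$$
Multiply by $\gamma$, and use (11) and $\gamma/g\le2$, to obtain
$$(s_i+s_j)|f|\le s_iA_i+s_jA_j+2A_i.$$
Since $s_i+s_j\ge2$, it follows that $f^2\le4(A_i^2+A_j^2)$.

In the remaining case we may assume that $s_i>L$. Averaging (11) over $h$ gives
$$f^2\le2A_i^2+\frac{2\gamma^2}L\sum_{h=0}^{L-1}v_i(k-h)^2.$$

Let $F$ be the sum of $f^2$ over all gossips. For a fixed node $i$ and a fixed edge, the intervals $(k-s_i,k]$ are disjoint. Each positive index of node $i$ therefore lies in at most $\Delta$ such intervals, and it is the left endpoint of at most one. Nonpositive indices arise only from the first gossip on an edge. The Cauchy–Schwarz inequality now gives
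$$F\le4(L+1)(\Delta+1)R+\frac{2\gamma^2\Delta}LS+2\gamma^2\Delta S_0\le32(\Delta+1)^2R+\frac{\gamma^2}4S+2\gamma^2\Delta S_0.$$
On the other hand, (10) implies
$$f^2=\beta a_i(k)^2+\gamma v_i(k)^2-\beta\gamma v_i(k-1)^2.$$
Summing over both ends of every gossip yields $2F\ge\gamma^2S-\beta\gamma S_0$. Hence
$$S\le128\gamma^{-2}(\Delta+1)^2R+(8\Delta+2\beta/\gamma)S_0,$$
and the lemma follows from $\gamma\ge4/5$. ∎

**Theorem 5:** Consider the two-register rule with $1<\omega<2$ on any network of maximum degree $\Delta$.

(a) If $\omega\le\omega_c+\dfrac1{4000(\Delta+1)^2}$, the rule is stable and convergent.

(b) The rule is exponentially unstable if

$$\omega^2<8(\omega-1)\cos^2\frac\pi{\Delta+1},\tag{12}$$

and in particular if $\omega\ge\omega_c+17/(\Delta+1)^2$.

*Proof:* By Theorem 2 we may assume $\omega>\omega_c$ in (a), and each hypothesis in (b) implies it. In this range,

$$(1+\sqrt2)(\omega-\omega_c)\le\kappa\le2\sqrt2\,(\omega-\omega_c).\tag{13}$$

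(a) Here $0.17<\beta<0.2$. For a node with registers $x_1,x_2$, put $q=x_1-\beta x_2$, $v=x_1-x_2$, and
$$V=q^2+\beta(\gamma^2/g-\beta)v^2.$$
This form is positive definite. Expanding with $q^+=q+g(y-x_1)$ and $v^+=\beta v+g(y-x_1)$ gives
$$V^+-V=\gamma g(y^2-x_1^2)+\frac\gamma g\big[\kappa(v^+)^2-\beta(v^+-v)^2\big].$$
Over any finite sequence of gossips, the sum of $V$ over the nodes therefore changes by $(\gamma/g)(\kappa S-\beta R)$. By (13), $200(\Delta+1)^2\kappa<0.15$. Lemma 5 then gives
$$\kappa S-\beta R\le-0.02R+9\kappa\Delta S_0.$$
It follows that the products of the $B_{ij}$ are uniformly bounded. It also follows that $R$, and hence $S$, stays bounded along every schedule. Thus $v_i(k)\to0$ along a connected schedule. Lemma 3 applies, since $C=\gamma\ne0$.

(b) Let $\zeta$ be the point of the unit circle with argument $2\pi/(\Delta+1)$. Condition (12) says that $\kappa>\beta|1-\zeta|^2$. By (13), this holds when $\omega-\omega_c\ge17/(\Delta+1)^2$, because $17(1+\sqrt2)>4\pi^2$.

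Since $0<\beta<1$ and $0<g<1+\beta$, we can write $d(z)=(1-\alpha_1z)(1-\alpha_2z)$ with $|\alpha_1|,|\alpha_2|<1$. Put $\Lambda(z)=H(z)H(z^\Delta)$. As $\zeta^\Delta=\bar\zeta$, equation (9) gives $\Lambda(\zeta)=|H(\zeta)|^2>1$. The function
$$\frac{zH'(z)}{H(z)}=\frac12\sum_{r=1}^2\frac{1+\alpha_rz}{1-\alpha_rz}$$
has positive real part on the closed disc, and hence so does $\Gamma(z)=z\Lambda'(z)/\Lambda(z)$.

Consider the solution of $dz/d\tau=-z/\Gamma(z)$ with $z(0)=\zeta$. Its modulus strictly decreases, so it exists for all $\tau>0$ and lies in the open disc. Along it, $\Lambda(z(\tau))=e^{-\tau}\Lambda(\zeta)$. At $\tau=\log\Lambda(\zeta)$ we obtain a zero of $D_\Delta$ in the open disc. There $d(z)-gz=(1-z)(1-\beta z)\ne0$, so Lemma 4 applies. ∎

We can compare these conditions with the coefficients computed in [4] for degrees 4, 15 and 45. The value $1.47$, proposed for the grid, satisfies (12) with $\Delta=4$. The value $1.2038$ satisfies (12) with $\Delta=15$. Each of them diverges when one node of that degree polls its neighbors in turn. The value $1.1364$ lies below $\omega_c$, and so it computes the average on every network under every connected schedule.

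## IV. CONCLUSIONS AND FUTURE WORKS

We have characterized the shift-register rules that are stable on all networks under all schedules, and shown that cyclic polling by a single node detects every rule that is not. The speedup factors of the stable rules have supremum $4/(2+W(1/2))$. A shift-register rule with a larger factor must therefore rely on some property of the network or of the schedule. This does not conflict with the simulations in [3], since instability under one schedule does not exclude almost sure or mean-square convergence under random ones.

Three questions remain open. We have not found the optimal speedup factor for a fixed number $m\ge3$ of registers. When (5) holds with equality at a point of the unit circle other than 1, we have proved stability but have not classified convergence. Finally, the constants in Theorem 5 are far apart, and the exact two-register thresholds for paths and grids are not determined here.
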